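\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tL}{\widetilde{\Lambda}}
\DeclareMathOperator{\Lip}{Lip}

\title{Splitting convex functions with an inexact quadratic model into smooth and Lipschitz parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Introduction}

First-order methods of convex optimization have two classical regimes. Accuracy $\varepsilon$ costs $O(\varepsilon^{-2})$ subgradients for a Lipschitz objective and $O(\varepsilon^{-1/2})$ gradients for a smooth one \cite{NesBook}. Both regimes can be covered at once by allowing the quadratic upper model of the objective to hold with an error \cite{DGN,NesUniv}. One of the simplest conditions of this kind, for a convex function $f$ on a normed space $X=(\R^n,\|\cdot\|)$, is
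\begin{equation}\label{model}
f(y)\le f(x)+\langle u,y-x\rangle+\frac L2\|y-x\|^2+\Delta\|y-x\|\qquad\forall x,y\in X,\ u\in\partial f(x).
\end{equation}

Inequality \eqref{model} holds if $f$ is the sum of an $L$-smooth function (one with $L$-Lipschitz gradient) and a $\Delta/2$-Lipschitz function. This is how it arises in composite optimization \cite{Lan}. F.\,S.~Stonyakin \cite{Ston} takes the inequality itself as the assumption, in an arbitrary norm, and stresses that the objective need not be such a sum. He also reads $\Delta$ in two ways: as a measure of nonsmoothness, and as the error in an inexactly given gradient. Closely related classes are defined by the hybrid condition of Liang and Monteiro \cite{LM}, the bounded local subgradient variation of Diakonikolas and Guzm\'an \cite{DG}, and the inexact smoothness of Zoll and Grimmer \cite{ZG}. In \cite{LM,ZG}, sums of smooth and Lipschitz functions serve as examples.

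We ask how much wider than the class of sums the class \eqref{model} really is. Given $f$ satisfying \eqref{model}, for which $\theta$ and $K$ can one write
\begin{equation}\label{split}
f=g+h,\qquad g\text{ convex and }\theta L\text{-smooth},\qquad \Lip(h)\le K\Delta\,?
\end{equation}
Convexity of $h$ is not required. It is not needed to deduce \eqref{model}, and it cannot be achieved even for $n=1$ (Example \ref{ex:floor}). Property \eqref{split} says that every subgradient of $f$ is within $K\Delta$ of the gradient of $g$. So we are also asking whether the two readings of $\Delta$ describe the same objectives.

Let $\sigma(X)$ be the infimum of the numbers $\theta\ge1$ for which \eqref{split} is always possible with $K=\theta$. We determine its order for all the norms $\ell_p$:
\begin{equation}\label{main}
\sigma(\ell_p^n)\asymp
\begin{cases}
n^{\frac{2-p}{4-p}}, & 1\le p\le 2,\\[1mm]
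\min\{p,\ln(en)\}^{1/3}, & 2\le p\le\infty.
\end{cases}
\end{equation}
Thus in the Euclidean norm the class \eqref{model} is, up to constants, just the class of convex sums. In the norm $\ell_1$ the two differ by a factor of order $n^{1/3}$, and no norm is worse.

The closest earlier results concern \emph{uniform} approximation by smooth functions. They include the regularization of Lasry and Lions \cite{LL}, its extensions to superreflexive spaces \cite{Cep,Joh}, and randomized smoothing \cite{DBW,DG}. There are also qualitative theorems on approximating a function together with its derivative \cite{HJ}. The Euclidean upper bound below follows quickly from tools of this type. Obstructions to uniform approximation, however, do not by themselves obstruct \eqref{split}: a norm may be very hard to smooth, yet it splits with $g=0$. We have not found question \eqref{split}, or lower bounds for it, in the literature.

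The text has five numbered sections and a conclusion.

Section 1 gives the definitions and two elementary lemmas.

Section 2 treats the Euclidean norm. For $n\ge2$ the best $K$ in \eqref{split} has order $\sqrt{\theta/(\theta-1)}$. In particular, the constant $L$ cannot be kept exactly.

Section 3 shows that in every normed space the splitting of the whole class is equivalent to its uniform smoothing with error of order $K^2\Delta^2/L$. It follows that $\sigma(X)$ is bounded on a family of spaces exactly when their norms can be smoothed with dimension-free constants.

Sections 4 and 5 prove the two lines of \eqref{main}. Section 4 also gives the bound $\sigma(X)\le30n^{1/3}$ for all norms, and the order of the best $K$ as a function of $\theta\ge30$ for $p<2$.

Below, $\|\cdot\|_*$ is the dual norm, $t_+=\max\{t,0\}$, and $\asymp$ means equality up to absolute constant factors.

\section{The splitting constant and the gluing of local upper models}

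For a function $\varphi$ we write
$$D\varphi(x;v)=\tfrac12\bigl(\varphi(x+v)+\varphi(x-v)\bigr)-\varphi(x).$$
A function $g$ is \emph{$M$-smooth} if $\|\nabla g(x)-\nabla g(y)\|_*\le M\|x-y\|$ for all $x,y$. In that case $|Dg(x;v)|\le\frac M2\|v\|^2$.

Conversely, a finite convex $g$ is $M$-smooth as soon as $Dg(x;v)\le\frac M2\|v\|^2$ for all $x$ and all $\|v\|\le1$. Indeed, the weights in the identity
\begin{equation}\label{subdiv}
D\varphi(x;kv)=\sum_{|j|<k}(k-|j|)\,D\varphi(x+jv;v),\qquad k=1,2,\dots,
\end{equation}
add up to $k^2$, so the bound extends to all $v$. Then $t\mapsto g(x+tv)-\frac M2t^2\|v\|^2$ is concave, and \cite[Theorem 2.1.5]{NesBook} applies.

\begin{definition}
For $L,\Delta>0$, the class $\F_X(L,\Delta)$ consists of the convex functions $f:X\to\R$ that satisfy \eqref{model}. We put $\F_X=\F_X(1,1)$.
\end{definition}

It is enough to check \eqref{model} for one subgradient at each point, since $\partial f(x)$ is the convex hull of limits of gradients \cite[Theorem 25.6]{Rock}. Every $f\in\F_X(L,\Delta)$ satisfies
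\begin{equation}\label{second}
Df(x;v)\le\tfrac L2\|v\|^2+\Delta\|v\|.
\end{equation}
A convex function with property \eqref{second} belongs to $\F_X(2L,2\Delta)$, because $f(x+v)-f(x)-\langle u,v\rangle\le2Df(x;v)$ for $u\in\partial f(x)$.

The substitution $f\mapsto L\Delta^{-2}f(\Delta\,\cdot/L)$ maps $\F_X(L,\Delta)$ onto $\F_X$ and preserves $\theta$ and $K$ in \eqref{split}. We may therefore take $L=\Delta=1$. For a given $f$, the symbol $\ell_z$ denotes an affine minorant of $f$ with $\ell_z(z)=f(z)$.

\begin{definition}
For $\theta\ge1$ let
$$\Lambda_X(\theta)=\sup_{f\in\F_X}\inf\{\Lip(f-g):\ g\text{ is convex and }\theta\text{-smooth}\}.$$
Let $\tL_X(\theta)\le\Lambda_X(\theta)$ be the same quantity without the convexity of $g$. The \emph{splitting constant} of $X$ is $\sigma(X)=\inf\{\theta\ge1:\Lambda_X(\theta)\le\theta\}$.
\end{definition}

Since $\Lambda_X$ is nonincreasing, $\Lambda_X(\theta)<\theta$ for all $\theta>\sigma(X)$. The kink of $\frac12|\langle u,x\rangle|$, where $\|u\|_*=1$, shows that always $\tL_X(\theta)\ge\frac12$.

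\begin{example}\label{ex:floor}
The function $f(t)=\int_0^t\lfloor s\rfloor\,ds$ belongs to $\F_\R$. Suppose that $f=g+h$ with both summands convex and $g$ differentiable. Both are then affine between consecutive integers. Hence $g$ is affine on $\R$, and $h$ is not Lipschitz. On the other hand, the nonconvex function $f(t)-t^2/2$ is $1$-Lipschitz.
\end{example}

\begin{definition}
A \emph{$(\theta,\varepsilon)$-smoothing} of $f$ is a convex $\theta$-smooth function $g$ with $f\le g\le f+\varepsilon$. The space $X$ is \emph{$(\theta,\varepsilon)$-smoothable} if every $f\in\F_X$ has such a smoothing.
\end{definition}

\begin{lemma}\label{lem:lip}
If $X$ is $(\theta,\varepsilon)$-smoothable, then $\Lambda_X(\theta)\le\min\{\sqrt{2\theta\varepsilon},\,1+\sqrt{2\varepsilon}\}$.
\end{lemma}

\begin{proof}
Let $g$ be a smoothing of $f\in\F_X$, let $u\in\partial f(x)$, and put $w=\nabla g(x)-u$. The inequalities $f(x+v)\le g(x+v)\le f(x+v)+\varepsilon$, together with the upper and lower models of $f$ and $g$ at $x$, give
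$$-\langle w,v\rangle-\tfrac\theta2\|v\|^2\le\varepsilon,\qquad \langle w,v\rangle-\|v\|-\tfrac12\|v\|^2\le\varepsilon.$$
Maximizing over $v$, we get $\|w\|_*^2\le2\theta\varepsilon$ and $(\|w\|_*-1)_+^2\le2\varepsilon$.
\end{proof}

The next lemma is a local form of the known fact that infima and convex envelopes preserve upper bounds on second differences. See \cite{KK,Cep,ALM}, and \cite{FN,ZG} for uses in optimization.

\begin{lemma}\label{lem:glue}
Let $f:X\to\R$ be convex. Suppose that functions $\varphi_z:X\to\R\cup\{+\infty\}$, $z\in X$, satisfy
\begin{itemize}
\item[(i)] $\varphi_z\ge f$ and $\varphi_z(z)\le f(z)+\varepsilon$;
\item[(ii)] $D\varphi_z(x;v)\le\omega(v)<\infty$ whenever $\varphi_z(x)\le f(x)+\varepsilon$ and $\|v\|\le1$.
\end{itemize}
Then there is a convex $g$ with $f\le g\le f+\varepsilon$ and $Dg(x;v)\le\omega(v)$ for all $x$ and all $\|v\|\le1$.
\end{lemma}

\begin{proof}
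Put $\varphi=\inf_z\varphi_z$, so that $f\le\varphi\le f+\varepsilon$. At a given $x$ the infimum may be restricted to those $z$ for which $\varphi_z(x)\le f(x)+\varepsilon$. For these $z$ we have $\varphi(x+v)+\varphi(x-v)\le2\varphi_z(x)+2\omega(v)$. Hence $D\varphi(x;v)\le\omega(v)$.

Let $g(x)$ be the infimum of $\sum\lambda_i\varphi(x_i)$ over all convex combinations $x=\sum\lambda_ix_i$. Then $g$ is convex and $f\le g\le\varphi$. For each such combination,
$$g(x+v)+g(x-v)\le\sum\lambda_i\bigl(\varphi(x_i+v)+\varphi(x_i-v)\bigr)\le2\sum\lambda_i\varphi(x_i)+2\omega(v).$$
It remains to take the infimum.
\end{proof}

\section{The trade-off between the two constants in the Euclidean norm}

\begin{theorem}\label{th:euclid}
Let $X=\ell_2^n$ with $n\ge2$. For every $\theta>1$,
$$\frac1{10}\sqrt{\frac\theta{\theta-1}}\le\tL_X(\theta)\le\Lambda_X(\theta)\le\sqrt{\frac\theta{\theta-1}}.$$
\end{theorem}

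\begin{proof}
Let $f\in\F_X$ and $\varepsilon=\frac1{2(\theta-1)}$. As in \cite{DGN,NesUniv}, we use the inequality $d\le\frac{\theta-1}2d^2+\varepsilon$. It shows that the paraboloids $\varphi_z(x)=\ell_z(x)+\frac\theta2\|x-z\|^2+\varepsilon$ lie above $f$. By Lemma \ref{lem:glue} the space is $(\theta,\varepsilon)$-smoothable, and Lemma \ref{lem:lip} gives the upper bound.

For $\theta\ge25/24$ the lower bound follows from $\tL_X\ge\frac12$. Let $\theta<25/24$, and put $c=\sqrt{\theta-1}$, $a=1/(2c)$. Define
$$H(s)=\max_{|\lambda|\le a}\bigl(\lambda s-\tfrac12\lambda^2\bigr),\qquad f(x)=\tfrac12x_1^2+H(cx_1+x_2).$$
For fixed $s$, the remainder $R(t)=H(s+t)-H(s)-H'(s)t$ is $2a$-Lipschitz and at most $t^2/2$. So $R(cv_1+v_2)\le\frac12v_2^2+|v_1|$, and therefore $f\in\F_X$.

Suppose that $f=g+h$, where $g$ is $\theta$-smooth and $h$ is $K$-Lipschitz. In the first two coordinates take $v=(a^2,a/2)$ and $\tau=(a^2,-a/2)$. The form $cx_1+x_2$ equals $a$ at $v$ and vanishes at $\tau$. Since $(\theta-1)a^2=\frac14$, for each integer $j$ we obtain
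$$Dh(j\tau;v)\ge\frac{a^4+a^2}2-\frac\theta2\Bigl(a^4+\frac{a^2}4\Bigr)=\frac{3-\theta}8\,a^2 .$$
Also $Dh(j\tau;v)\le Dh(j\tau;\tau)+Ka$, because $\|v-\tau\|=a$. The sum $\sum_{j=1}^NDh(j\tau;\tau)$ telescopes and is at most $K\|\tau\|$. Averaging over $j$ and letting $N\to\infty$, we find
$$K\ge\frac{3-\theta}{16\sqrt{\theta-1}}\ge\frac1{10}\sqrt{\frac\theta{\theta-1}}.\qedhere$$
\end{proof}

\begin{remark}
For instance, in the Euclidean norm every $f\in\F_X(L,\Delta)$ is the sum of a convex $2L$-smooth function and a $\sqrt2\Delta$-Lipschitz function. At the same time $\tL_X(1)=\infty$ already in the plane.
\end{remark}

\section{Equivalence of splitting and uniform smoothing in an arbitrary norm}

We now prove a converse to Lemma \ref{lem:lip}. First we show that it suffices to smooth Lipschitz members of $\F_X$ on sublevel sets.

\begin{lemma}\label{lem:local}
Let $\eta\ge1$ and $r\ge\sqrt{88\eta}$. Suppose that for each nonnegative $r$-Lipschitz $\psi\in\F_X$ there is an $M$-smooth function $\gamma$ with $|\gamma-\psi|\le\eta$ on $\{\psi\le r^2/8\}$. Then $X$ is $(2M,4\eta)$-smoothable.
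\end{lemma}

\begin{proof}
For $f\in\F_X$ put $\psi_z=f-\ell_z\ge0$, $S_z=\{\psi_z\le r^2/8\}$, and
$$\widehat\psi_z(x)=\min_y\{\psi_z(y)+r\|x-y\|\}.$$
This function is convex, nonnegative and $r$-Lipschitz. If $y$ attains the minimum at $x$ and $u\in\partial\widehat\psi_z(x)$, then
$$\langle u,v\rangle\le\widehat\psi_z(x+v)-\widehat\psi_z(x)\le\psi_z(y+v)-\psi_z(y)\qquad\forall v.$$
So $u\in\partial\psi_z(y)$, and the second inequality shows that $\widehat\psi_z\in\F_X$.

Let $x\in S_z$ and $u\in\partial\psi_z(x)$. From \eqref{model} and $\psi_z\ge0$ we get $(\|u\|_*-1)_+^2\le2\psi_z(x)\le r^2/4$. Hence $\|u\|_*\le r$, and so $\widehat\psi_z=\psi_z$ on $S_z$. The hypothesis thus gives an $M$-smooth $\gamma_z$ with $|\gamma_z-\psi_z|\le\eta$ on $S_z$.

Put $\varphi_z=\ell_z+2\gamma_z+2\eta$ on $S_z$, and $\varphi_z=+\infty$ elsewhere. On $S_z$,
$$f+\psi_z\le\varphi_z\le f+\psi_z+4\eta.$$
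This gives condition (i) of Lemma \ref{lem:glue} with $\varepsilon=4\eta$. If $\varphi_z(x)\le f(x)+4\eta$, then $\psi_z(x)\le4\eta$. For $\|v\|\le1$, inequality \eqref{second} then yields
$$\psi_z(x+v)+\psi_z(x-v)\le8\eta+3\le r^2/8.$$
Thus $x\pm v\in S_z$, and (ii) holds with $\omega(v)=M\|v\|^2$.
\end{proof}

Fix $e\in X$ and $e^*$ with $\|e\|=\|e^*\|_*=\langle e^*,e\rangle=1$, and let $Y=\ker e^*$. Each $x\in X$ has the form $te+y$ with $y\in Y$, $|t|\le\|x\|$ and $\|y\|\le2\|x\|$. The main construction turns the \emph{values} of a function on $Y$ into the \emph{slopes}, in the direction $e$, of a function on $X$.

\begin{lemma}\label{lem:lift}
Let $\psi\in\F_Y$ be nonnegative and $r$-Lipschitz, $r>0$. Put
$$\Phi(s)=\max_{0\le\lambda\le1}\bigl(\lambda s-\tfrac12r^2\lambda^2\bigr),\qquad f_\psi(te+y)=\Phi\bigl(rt+\psi(y)\bigr).$$
Then $f_\psi\in\F_X(26,4)$. If $f_\psi=g+h$, where $g$ is $26\theta$-smooth and $h$ is $4K$-Lipschitz, then some $104\theta$-smooth function $\gamma$ on $Y$ satisfies $|\gamma-\psi|\le4Kr$ on $\{\psi\le r^2/8\}$.
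\end{lemma}

\begin{proof}
The function $\zeta(te+y)=rt+\psi(y)$ is convex and $3r$-Lipschitz, and $0\le D\zeta(x;v)\le2\|v\|^2+2\|v\|$. The function $\Phi$ is convex and $r^{-2}$-smooth, with $0\le\Phi'\le1$. So $f_\psi$ is convex and
$$Df_\psi(x;v)\le\Phi'(\zeta(x))\,D\zeta(x;v)+\frac{(3r\|v\|)^2}{2r^2}\le\frac{13}2\|v\|^2+2\|v\|.$$
This proves the first claim.

We have $\Phi(s)=s^2/(2r^2)$ for $0\le s\le r^2$. Hence, whenever $\psi(y)\le r^2/8$,
$$\psi(y)=2\bigl(f_\psi(\tfrac r2e+y)-f_\psi(y)\bigr)-\tfrac14r^2 .$$
Define $\gamma$ by the right-hand side with $g$ in place of $f_\psi$. It is $104\theta$-smooth, and on the sublevel set
$$|\gamma(y)-\psi(y)|=2\,|h(\tfrac r2e+y)-h(y)|\le4Kr.\qedhere$$
\end{proof}

\begin{theorem}\label{th:equiv}
Let $C_0=3000$ and $\theta,K\ge1$. If $\tL_X(\theta)<K$, then $X$ is $(C_0\theta,C_0K^2)$-smoothable.
\end{theorem}

\begin{proof}
By scaling, each member of $\F_X(26,4)$ splits as required in Lemma \ref{lem:lift}. Take $r=352K$ and $\eta=4Kr=1408K^2$, so that $r^2=88\eta$. By Lemmas \ref{lem:lift} and \ref{lem:local}, the space $Y$ is $(208\theta,4\eta)$-smoothable.

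It remains to restore the direction $e$. Let $f\in\F_X$, $z\in X$ and $\psi=(f-\ell_z)(z+\cdot)$. Let $\rho_z$ be a $(208\theta,4\eta)$-smoothing of the restriction of $\psi$ to $Y$. By convexity and \eqref{model},
$$\psi(te+y)\le\tfrac12\psi(2te)+\tfrac12\psi(2y)\le t^2+|t|+\tfrac12\rho_z(2y).$$
So $f$ is majorized by the function
$$\varphi_z(z+te+y)=\ell_z(z+te+y)+2t^2+\tfrac14+\tfrac12\rho_z(2y).$$
We have $\varphi_z(z)\le f(z)+\frac14+2\eta\le f(z)+C_0K^2$ and $D\varphi_z(x;v)\le(2+832\theta)\|v\|^2$. Now apply Lemma \ref{lem:glue}.
\end{proof}

\begin{remark}
By Lemma \ref{lem:lip}, the hypothesis of the theorem implies $\Lambda_X(C_0\theta)\le80K$. So dropping the convexity of $g$ changes $\sigma(X)$ by at most an absolute factor.
\end{remark}

Let $\kappa(X)$ be the infimum of those $M$ for which the single function $\|\cdot\|$ has an $(M,1)$-smoothing. Such a smoothing forces $t\le1+Mt^2/2$ for all $t>0$, so $\kappa(X)\ge\frac12$. To compare $\sigma$ with $\kappa$ we need one more gluing, in the spirit of \cite{Cep,Joh}.

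\begin{lemma}\label{lem:kernel}
Let $1\le p\le2$. Suppose that $N:X\to\R$ satisfies $N(x)\ge\|x\|^p$, $N(0)\le\frac15$ and $DN(x;v)\le\omega(v)$. Then for every $f\in\F_X$ there is a convex $f_1$ with $f\le f_1\le f+3$ and $Df_1(x;v)\le5\omega(v)$ for $\|v\|\le1$.
\end{lemma}

\begin{proof}
Write $d=\|x-z\|$. Put $\varphi_z(x)=\ell_z(x)+2+5N(x-z)$ for $d\le2$, and $\varphi_z(x)=+\infty$ otherwise. For $d\le2$ we have $f(x)-\ell_z(x)\le2d\le2+2d^p$. Hence $\varphi_z(x)\ge f(x)+3d^p$, while $\varphi_z(z)\le f(z)+3$. The inequality $\varphi_z(x)\le f(x)+3$ forces $d\le1$, so Lemma \ref{lem:glue} applies with $\varepsilon=3$.
\end{proof}

\begin{theorem}\label{th:kappa}
For every finite-dimensional normed space $X$,
$$\Bigl(\frac{\kappa(X)}{4C_0^2}\Bigr)^{1/3}\le\sigma(X)\le25\,\kappa(X).$$
\end{theorem}

\begin{proof}
Let $\theta>\sigma(X)$. By Theorem \ref{th:equiv}, the function $\frac12\|\cdot\|\in\F_X$ has a $(C_0\theta,C_0\theta^2)$-smoothing $g$. With $b=2C_0\theta^2$, the function $2g(bx)/b$ is a $(4C_0^2\theta^3,1)$-smoothing of the norm. This gives the left inequality.

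Let $N_0$ be an $(M,1)$-smoothing of the norm. Lemma \ref{lem:kernel} with $p=1$ and $N(x)=N_0(5x)/5$ shows that $X$ is $(25M,3)$-smoothable. Hence $\Lambda_X(25M)\le1+\sqrt6\le25M$.
\end{proof}

\section{Sharp estimates for the norms $\ell_p$ with $1\le p\le2$ and for the worst norm}

Consider the condition
\begin{equation}\label{clarkson}
\tfrac12\bigl(\|x+v\|^p+\|x-v\|^p\bigr)\le\|x\|^p+\|v\|^p\qquad\forall x,v\in X.
\end{equation}
Every norm satisfies it with $p=1$. The norm $\ell_p$, $1\le p\le2$, satisfies it with exponent $p$, since $\frac12(|a+b|^p+|a-b|^p)\le(a^2+b^2)^{p/2}\le|a|^p+|b|^p$ for real $a,b$.

We shall apply Gaussian smoothing (cf.\ \cite{DBW}) to the function provided by Lemma \ref{lem:kernel}. The covariance comes from a volumetric spanner. Its construction by maximizing a determinant is known \cite{BMV}, and we include the short argument.

\begin{lemma}\label{lem:gauss}
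Let $X$ have dimension $n$ and satisfy \eqref{clarkson} for some $p\in[1,2]$. Then $X$ is $(30s^{p-2},\,3+20ns^p)$-smoothable for every $s\in(0,1]$.
\end{lemma}

\begin{proof}
Choose $a_1,\dots,a_{2n}$ in the unit ball so as to maximize $\det A$, where $A=\sum a_ja_j^T$. The numbers $a_j^TA^{-1}a_j$ add up to $n$, so one of them is at most $\frac12$. For that $j$, the matrix $B=A-a_ja_j^T$ has $\det B\ge\frac12\det A$ and $B^{-1}\succeq A^{-1}$. For a unit vector $v$, maximality gives
$$\det A\ge\det(B+vv^T)\ge\tfrac12(1+v^TA^{-1}v)\det A.$$
Thus $v^TA^{-1}v\le1$, that is, $vv^T\preceq A$.

Let $f\in\F_X$, and take $f_1$ from Lemma \ref{lem:kernel} with $N=\|\cdot\|^p$. For $\|v\|\ge1$ we have $Df_1\le Df+3\le5\|v\|^2$. So for all $x$ and $v$,
\begin{equation}\label{f1}
0\le Df_1(x;v)\le5(\|v\|^p+\|v\|^2).
\end{equation}
Put $Z=\sum\xi_ja_j$, with independent standard normal $\xi_j$, and $g(x)=\E f_1(x+sZ)$. The function $g$ is finite and convex, and $g\ge f_1$. Introduce the summands of $Z$ one at a time. By symmetry and \eqref{f1}, each raises the expectation by at most $10s^p$. Therefore $g\le f+3+20ns^p$.

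Fix a unit vector $v$. Since $vv^T\preceq A$, the vector $Z$ has the law of $\xi v+Z'$, where $\xi$ is standard normal and $Z'$ is an independent Gaussian vector. For $k(t)=\E f_1(y+tv+s\xi v)$, differentiation of the Gaussian density gives
\begin{align*}
k''(t)&=s^{-2}\,\E\bigl[(\xi^2-1)f_1(y+tv+s\xi v)\bigr]=s^{-2}\,\E\bigl[(\xi^2-1)Df_1(y+tv;s\xi v)\bigr]\\
&\le5s^{-2}\,\E\bigl[s^p|\xi|^{p+2}+s^2\xi^4\bigr]\le30s^{p-2}.
\end{align*}
Averaging over $y=x+sZ'$ shows that $g$ is $30s^{p-2}$-smooth.
\end{proof}

\begin{theorem}\label{th:small}
For $1\le p\le2$ we have $\sigma(\ell_p^n)\asymp n^{(2-p)/(4-p)}$. Every $n$-dimensional normed space satisfies $\sigma(X)\le30n^{1/3}$.
\end{theorem}

\begin{proof}
Put $m=n^{(2-p)/(4-p)}$ and $s_0=n^{-1/(4-p)}$. Then $s_0^{p-2}=ns_0^2=m$ and $ns_0^p=m^2$. Under \eqref{clarkson}, Lemmas \ref{lem:gauss} and \ref{lem:lip} give $\Lambda_X(30m)\le1+\sqrt{46}\,m\le30m$. This proves both upper bounds.

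Now let $X=\ell_p^n$ and $\tL_X(\theta)<K$, where $\theta,K\ge1$. The function $f=\frac14\|\cdot\|_p^p$ has $Df(x;v)\le\frac14(\|v\|^2+\|v\|)$ by \eqref{clarkson}, so $f\in\F_X$. Let $g$ be its smoothing from Theorem \ref{th:equiv}. Evaluate $g$ at a vector with independent symmetric coordinates $\pm s$, introducing the coordinates one at a time. This gives
\begin{equation}\label{test}
\tfrac14ns^p\le g(0)+\tfrac12C_0\theta ns^2\le C_0K^2+\tfrac12C_0\theta ns^2\qquad\forall s>0.
\end{equation}
For $K=\theta>\sigma(X)$ and $s=s_0$ we get $m^2\le4C_0\theta^2+2C_0\theta m$. Hence $\theta\ge m/(6C_0)$.
\end{proof}

\begin{corollary}
Let $X=\ell_p^n$ with $1\le p<2$, and let $\theta\ge30$. Up to factors depending only on $p$, both $\Lambda_X(\theta)$ and $\tL_X(\theta)$ equal
$$1+\sqrt n\;\theta^{-\frac p{2(2-p)}}.$$
\end{corollary}

\begin{proof}
For the upper bound use Lemmas \ref{lem:gauss} and \ref{lem:lip} with $30s^{p-2}=\theta$. For the lower bound recall that $\tL_X\ge\frac12$, and use \eqref{test} with $K=3\tL_X(\theta)$ and $s^{p-2}=4C_0\theta$.
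\end{proof}

\begin{example}
For $X=\ell_1^{n+1}$ a function that splits badly can be written down. In Lemma \ref{lem:lift} take $r=n^{1/3}$ and $\psi(y)=\frac12\|y\|_1$, $y\in\R^n$. Then
$$f_\psi(t,y)=\Phi\bigl(rt+\tfrac12\|y\|_1\bigr)\in\F_X(26,4).$$
Suppose that $f_\psi$ is the sum of a $26\theta$-smooth function and a $4K$-Lipschitz function. Compare the value of the resulting $\gamma$ at $0$ with its mean over the vectors with coordinates $\pm r^2/(4n)$. This gives $r^2/8-8Kr\le4\theta r^4/n$, that is, $\theta+2K\ge n^{1/3}/32$.
\end{example}

\begin{remark}
Neither exponent in Theorem \ref{th:kappa} can be improved. The same test with random signs gives $\kappa(\ell_1^n)\ge n/2$, while $\sigma(\ell_1^n)\le30n^{1/3}$. For the other side, put $S=n^{2/p-1}$. The Euclidean Moreau envelope of the norm gives $\kappa(\ell_p^n)\le S/2$. Meanwhile $\sigma(\ell_p^n)\asymp S^{p/(4-p)}$, and $S^{p/(4-p)}\to S$ as $p\uparrow2$ and $n\to\infty$ with $S$ fixed.
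\end{remark}

\section{Sharp estimates for the norms $\ell_p$ with $2\le p\le\infty$}

For these norms the upper bound of Theorem \ref{th:kappa} is far from the truth, and we work with the conjugate function instead. Let $2\le p<\infty$ and $q=p/(p-1)\in(1,2]$. For $b\ge0$ and $w\in\R^n_+$ put
$$\chi_b(t)=\int_0^{|t|}(|t|-s)(b+s)^{q-2}\,ds,\qquad\Psi_w(u)=\sum_{i=1}^n\chi_{w_i}(u_i).$$
Thus $\chi_b$ is even, $\chi_b(0)=\chi_b'(0)=0$ and $\chi_b''(t)=(b+|t|)^{q-2}$ for $t\ne0$. The quantity $\Psi_w(u)$ is continuous and convex in $w$.

In the next two lemmas, $f\in\F_{\ell_p^n}$ is $r$-Lipschitz, $r\ge1$, and $f(0)=0$. Let $F$ be the conjugate of $f$, and let $W$ be the relative interior of its domain. Then $F\ge0$, the set $W$ lies in the $\ell_q$-ball of radius $r$, and $f(x)=\sup_{u\in W}\{\langle u,x\rangle-F(u)\}$. Each $a\in W$ is a subgradient of $f$ at some point $x_a$ \cite[Sections 12 and 23]{Rock}. Conjugating \eqref{model} at $x_a$ gives
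\begin{equation}\label{dual}
F(u)\ge F(a)+\langle u-a,x_a\rangle+\tfrac12\bigl(\|u-a\|_q-1\bigr)_+^2 .
\end{equation}

We first show that $F$ controls one of the functions $\Psi_w$. Finding the weight by a separation argument is the usual change-of-density idea (cf.\ \cite{Ros}).

\begin{lemma}\label{lem:weight}
There is $w\in\R^n_+$ with $\|w\|_q\le r$ such that
\begin{equation}\label{weight}
\Psi_w(u)\le8F(u)+8p+\tfrac12r^q\qquad\forall u\in W.
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ be a random point of $W$ with finitely many values, and put $w_i=\E|u_i|$. Then $\|w\|_q\le r$. We first prove \eqref{weight} in expectation for this $w$.

Take independent copies $u^1,u^2,\dots$ of $u$. Let $y_k$ be the mean of the first $2^k$ copies and $y_k'$ the mean of the next $2^k$, for $k\ge0$. Put $d_k=(y_k-y_k')/2$, so that $y_k$ and $y'_k$ are the points $y_{k+1}\pm d_k$. Write
$$\alpha_k=\E\|d_k\|_q^q,\qquad\beta_k=\E(\|d_k\|_q-1)_+^2 .$$
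By \eqref{dual} with $a=y_{k+1}$, we have $\frac12\beta_k\le\E F(y_k)-\E F(y_{k+1})$. Hence $\sum\beta_k\le2\,\E F(u)$. Since $t^q\le2+2(t-1)_+^2$ for $t\ge0$, every term with $\alpha_k\ge4$ satisfies $\alpha_k\le4\beta_k$.

The vector $d_{k+1}$ has the law of the mean of two independent copies of the symmetric vector $d_k$. So \eqref{clarkson} for $\ell_q$ gives $\alpha_{k+1}\le2^{1-q}\alpha_k$. The terms with $\alpha_k<4$ therefore add up to at most $4/(1-2^{1-q})\le8/(q-1)\le8p$. Altogether,
\begin{equation}\label{sumalpha}
\sum_{k\ge0}\alpha_k\le8\,\E F(u)+8p.
\end{equation}

For $0\le d\le m$ and $b\ge0$ we have
$$D\chi_b(m;d)=\frac12\int_{-d}^d(d-|s|)(b+m+s)^{q-2}\,ds\le\frac12\int_{-d}^d(d-|s|)^{q-1}\,ds\le d^{\,q}.$$
Fix a coordinate $i$. Let $m_k$ and $m_k'$ be the means of the numbers $|u_i^j|$ over the two blocks that define $y_k$ and $y_k'$. Then
$$\E\chi_{w_i}(m_k)-\E\chi_{w_i}(m_{k+1})\le\E\Bigl|\frac{m_k-m_k'}2\Bigr|^q\le\E|(d_k)_i|^q .$$
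To see the last inequality, pair the index $j$ with $j+2^k$ and swap the copies within each pair at random. Both sides become expectations of $|2^{-k-1}\sum_j\pm c_j|^q$ with independent signs. The coefficients have the form $|s|-|t|$ on the left and $s-t$ on the right. The mean over the signs is even and convex in each $c_j$, hence nondecreasing in $|c_j|$.

The variables $m_k$ are bounded and tend to $w_i$ almost surely, and $\chi_{w_i}(w_i)\le w_i^q/2$. Summing over $k$ and $i$ and using \eqref{sumalpha}, we obtain
$$\E\bigl[\Psi_w(u)-8F(u)\bigr]\le8p+\tfrac12r^q .$$
The left side is linear in the law of $u$. It is continuous and convex in $w$ on the compact convex set $\{w\ge0,\ \|w\|_q\le r\}$. By the minimax theorem, a single $w$ from this set satisfies \eqref{weight} on any given finite subset of $W$. Compactness gives a $w$ that works on all of $W$.
\end{proof}

Inequality \eqref{dual} makes $F$ strongly convex at large distances. A small multiple of $\Psi_w$ is enough to supply the missing convexity at short distances.

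\begin{lemma}\label{lem:major}
Let $M\ge\max\{16,(2r)^{q-1}\ln(2r)\}$ and $\eta\ge2+(8p+r^q/2)/M$. Then there is a convex $8M$-smooth function $\varphi\ge f$ with $\varphi(0)\le\eta$.
\end{lemma}

\begin{proof}
Take $w$ from Lemma \ref{lem:weight} and put $F_1=\frac12F+\frac1M\Psi_w$ on $W$. For $a\in W$ define vectors $c$ and $b$ by $c_i=w_i+|a_i|$ and $b=c/(2r)$. Then $\|b\|_q\le1$. Comparing second derivatives, we get
$$\Psi_w(a+v)-\Psi_w(a)-\langle v,\nabla\Psi_w(a)\rangle\ge\Psi_c(v).$$
For $t\ge0$ we also have
$$\chi_{b_i}'(t)-\chi_{c_i}'(t)\le\int_{b_i}^{c_i}s^{q-2}\,ds\le c_i^{q-1}\ln(2r).$$
By H\"older's inequality and the choice of $M$, it follows that $\Psi_c(v)\ge\Psi_b(v)-M\|v\|_q$. Define
$$G_a(u)=F_1(a)+\bigl\langle u-a,\tfrac12x_a+\tfrac1M\nabla\Psi_w(a)\bigr\rangle+\tfrac1M\Psi_b(u-a).$$
Then $G_a(a)=F_1(a)$. The preceding estimates and \eqref{dual} give, for $u\in W$,
$$G_a(u)-F_1(u)\le d-\tfrac14(d-1)_+^2,\qquad d=\|u-a\|_q.$$
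The right side is at most $2$, and it is negative for $d\ge6$. So $G=\sup_{a\in W}G_a$ satisfies $F_1\le G\le F_1+2$ on $W$, and the supremum at $u$ may be restricted to $\|u-a\|_q\le6$.

For $\|y\|_q\le7$, H\"older's inequality gives
$$\|v\|_q^2\le\Bigl(\sum_i(b_i+|y_i|)^q\Bigr)^{\frac{2-q}q}\sum_iv_i^2(b_i+|y_i|)^{q-2}\le8\sum_iv_i^2(b_i+|y_i|)^{q-2}.$$
So along any segment of this ball in direction $v$, the second derivative of $\Psi_b$ is at least $\|v\|_q^2/8$ almost everywhere. Hence $DG_a(u;v)\ge\|v\|_q^2/(16M)$ when $\|u-a\|_q\le6$ and $\|v\|_q\le1$. Taking the supremum over $a$, and then using \eqref{subdiv} to remove the restriction on $v$, we find
\begin{equation}\label{strong}
DG(u;v)\ge\frac{\|v\|_q^2}{16M}\qquad\text{whenever }u\pm v\in W.
\end{equation}

By \eqref{weight} and $M\ge16$, we have $0\le G\le F+\eta$ on $W$. Put
$$\varphi(x)=\eta+\sup_{u\in W}\{\langle u,x\rangle-G(u)\}.$$
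This function is finite and convex, $\varphi\ge f$, and $\varphi(0)\le\eta$. In the suprema defining $\varphi(x\pm y)$, write the two variables as $u\pm v$. Then \eqref{strong} gives
$$D\varphi(x;y)\le\sup_v\Bigl\{\langle v,y\rangle-\frac{\|v\|_q^2}{16M}\Bigr\}=4M\|y\|_p^2.\qedhere$$
\end{proof}

\begin{theorem}\label{th:large}
For $2\le p\le\infty$ we have $\sigma(\ell_p^n)\asymp\min\{p,\ln(en)\}^{1/3}$.
\end{theorem}

\begin{proof}
For finite $p$ take
$$r=20p^{1/3},\qquad M=60r,\qquad\eta=3p^{2/3}.$$
Since $p^{1/(p-1)}\le2$, we have $(2r)^{q-1}\le60$. Also $\ln(2r)\le r$. So $M$ and $\eta$ satisfy the conditions of Lemma \ref{lem:major}, and $r^2\ge88\eta$.

Let $\psi\in\F_{\ell_p^n}$ be $r$-Lipschitz. Apply Lemma \ref{lem:major} to $\psi(z+\cdot)-\psi(z)$ for every $z$, and glue the resulting majorants by Lemma \ref{lem:glue}. This gives an $(8M,\eta)$-smoothing of $\psi$. By Lemma \ref{lem:local}, the space $\ell_p^n$ is $(16M,4\eta)$-smoothable. Lemma \ref{lem:lip} now yields
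$$\sigma(\ell_p^n)\le16M=19200\,p^{1/3}.$$
If $p>p_0=2\ln(en)$, then $\|x\|_p\le\|x\|_{p_0}\le2\|x\|_p$. Hence $\sigma(\ell_p^n)\le4\sigma(\ell_{p_0}^n)$, and the upper bound is proved.

For the lower bound we may assume $n\ge2$. Put $k=\lfloor\min\{p,\log_2n\}\rfloor$. Let $v_1,\dots,v_k$ be the columns of the $2^k\times k$ matrix whose rows are all the sign vectors, padded with zeros to length $n$. Then $\|v_j\|_p\le2$, and $\|\sum\pm v_j\|_p\ge k$ for every choice of signs. If $N$ is an $(M',1)$-smoothing of the norm, averaging over the signs gives
$$2\le\E\,N\Bigl(\frac2k\sum_j\pm v_j\Bigr)\le1+\frac{8M'}k.$$
So $\kappa(\ell_p^n)\ge k/8$, and Theorem \ref{th:kappa} completes the proof.
\end{proof}

\section*{Conclusion}

Whether the model \eqref{model} describes more than sums of smooth and Lipschitz functions depends on the norm. In the Euclidean norm, and in $\ell_p$ for fixed $2<p<\infty$, every function of the class is such a sum with constants independent of the dimension. Its subgradients are then inexact gradients of a smooth convex function. For fixed $p<2$ the loss is a power of the dimension, and for $p=\infty$ it has order $\ln^{1/3}(en)$. In these norms, estimates proved directly under \eqref{model}, as in \cite{Ston}, apply to objectives that admit no splitting with comparable constants.

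The results concern functions that satisfy \eqref{model} on the whole space. We have not treated functions for which it holds only on a feasible set, or the version of the model with a Bregman divergence. The splittings are existence statements and do not provide cheap separate oracles for the two summands. The absolute constants have not been optimized.

\end{document}
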